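# Limits of Exact Aliasing Filters and Residual Sampling in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension-independent Sparse FFT of Kapralov, Velingker and Zandieh rests on one lemma. For $n$ a power of two, every set of $k$ frequencies in $\mathbb Z_n^d$ contains *some* frequency that is isolated exactly by a filter with at most $k$ taps, all roots of unity up to a common scale. The other frequencies are reached by peeling and subtracting. We ask whether a *prescribed* frequency can be isolated at a similar price, and whether subtraction can be made fast.

Define the *mass* of a filter as its number of root-of-unity taps, counted with repetition. For $n\le k\le N=n^d$, consider random filters that isolate a prescribed frequency exactly, with probability $1/2$, without knowing the others. We prove that their optimal mass is
$$k^{\ln\theta\pm O(1)},\qquad \theta=\min\{\log_2 n,\ \log_k N\}.$$
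For $n=k$ and $d\le\log_2k$ this is $k^{\ln d\pm O(1)}$, so no bound $\mathrm{poly}(k,\log N)$ holds in all dimensions. The lower bound is unconditional, and extends to filters chosen adaptively from any family with $\mathrm{polylog}(k)$-bit descriptions. It bounds the support of filters with root-of-unity or $O(\log k)$-bit fixed-point taps, but not of high-precision filters. Our main tool is a *2-adic uncertainty principle*.

For subtraction we give a reduction. Suppose that a $k$-sparse signal can be evaluated in time $k^{1+o(1)}\mathrm{poly}(\log N)$ on *some* sample set, chosen by the algorithm, that detects a nonzero sparse residual. Then MAX-CUT on $s$ vertices has a randomized $O(1.562^s)$ time algorithm.

## 1 Introduction

The Sparse FFT problem asks for the Fourier transform of a signal $x:\mathbb Z_n^d\to\mathbb C$ that has at most $k$ nonzero Fourier coefficients. Throughout, $n\ge2$ is a power of two and $N=n^d$. The basic step in most fast algorithms is to convolve $x$ with a filter that keeps one frequency and removes the others. A filter $G$ is *$(f,S)$-isolating* if $\widehat G_f=1$ and $\widehat G$ vanishes on $S\setminus\{f\}$.

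For $n=2$ such filters are easy to find. A signed average over a random subspace of size $O(k)$ isolates any prescribed frequency with constant probability, without knowledge of the others. For general $n$, the flat filters of [HIKP12] isolate approximately and lose a factor $\log^{O(d)}N$.

Kapralov, Velingker and Zandieh [KVZ19] avoided this loss with *adaptive aliasing filters*, which are convolutions of two-tap filters. Their main lemma finds, in every set $S$, one frequency that such a filter isolates with at most $|S|$ taps. The lemma chooses the frequency. Their algorithm therefore removes frequencies in an order dictated by $S$, and spends quadratic time subtracting those it has already found.

This suggests two routes to a faster algorithm: isolate every frequency directly, or subtract faster. Our main result determines the cost of the first route under the following measure.

**Definition 1 (Mass).** A filter $G$ has *mass at most $W$* if
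$$G=c\cdot\sum_{l=1}^{W'}\zeta_l\,\mathbf 1_{t_l}\tag{1}$$
for some $W'\le W$, a scalar $c$, roots of unity $\zeta_l$ of any order, and points $t_l\in\mathbb Z_n^d$ that need not be distinct. It has *fixed-point mass at most $W$* if this holds with all $\zeta_l\in\{\pm1,\pm i\}$.

Mass equals support size for subgroup filters, boxcar filters and adaptive aliasing filters. If the real and imaginary parts of the taps are $B$-bit fixed-point numbers, the mass is at most $2^{B+1}|\mathrm{supp}\,G|$.

**Theorem 1 (Main result, informal version of Theorems 3 and 4).** *Let $n\le k\le N$ and $\theta=\min\{\log_2n,\log_kN\}$. Fix a frequency $f$. Let $W$ be the least number for which some random filter of mass at most $W$ is $(f,S)$-isolating with probability at least $1/2$, for every set $S\ni f$ of size at most $k$. Then*
$$k^{\ln\theta-1-o(1)}\le W\le k^{\ln\theta+3}.$$
*The lower bound persists if the filter is selected, with knowledge of $S$, from a family of $2^{\mathrm{polylog}(k)}$ filters.*

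The exponent is $\ln d\pm O(1)$ when $n=k$ and $d\le\log_2k$. It is $\ln\log_2 n\pm O(1)$ when $d\ge\log_2k$.

### 1.1 Significance of our results and related work

**Significance of our results.** Theorem 1 shows that the freedom to choose the frequency is essential to the lemma of [KVZ19]. For a prescribed frequency, adaptive aliasing filters can require superpolynomially many taps, in every basis and for every order of the coordinates (Corollary 1). The theorem also shows that exact hashing, as used for the Hadamard transform, has no analogue of polynomial mass for general side lengths.

**Earlier lower bounds.** The classical uncertainty principle [DS89] gives a bound of order $k$ in this setting. The exponential loss of filters that approximate a box is discussed in [KVZ19, NSW19]. The lower bound in [KVZ19] concerns the number of rounds of one pruning process on the FFT tree, for $k=\mathrm{polylog}(n)$. We know of no earlier superpolynomial bound that allows filters of arbitrary shape.

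**The cost of subtraction.** It was suggested in [KVZ19] that evaluating a sparse signal on a given set of points needs quadratic time. Bringmann et al. [BKM+23] proved this under the Orthogonal Vectors hypothesis. In their reduction the points encode half of the instance, whereas a Sparse FFT algorithm picks its own points. That freedom helps, and no quadratic bound survives it (Section 2.2). Our second result applies to every valid choice of points.

**Theorem 2 (Informal version of Theorem 5).** *Suppose that in time $k^{1+o(1)}\mathrm{poly}(\log N)$ one can choose samples that detect a nonzero residual on a given set of $k$ frequencies, and evaluate a given $k$-sparse signal on them to inverse polynomial accuracy. Then MAX-CUT on $s$ vertices can be solved in randomized time $O(1.562^s)$.*

For comparison, Williams' algorithm [Wil05] takes time $2^{\omega s/3+o(s)}$, which exceeds $1.587^s$ whatever the matrix multiplication exponent $\omega$ is. We state Theorem 2 as a reduction and make no claim about the true complexity of MAX-CUT.

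**Related work.** The runtime of [KVZ19] was reduced to almost quadratic in [BKM+23]. Cheraghchi and Lyu [CL26] gave a robust nonadaptive algorithm with runtime $\mathrm{poly}(k,\log N)$. It isolates approximately by random sampling, and subtracts in time domain. Numerical multivariate multipoint evaluation takes almost linear time when the individual degrees are large [GHH+23]. The reduction in Theorem 2 comes from the opposite, multilinear, regime.

**Scope.** Neither theorem is a runtime lower bound for the Sparse FFT problem itself. Theorem 1 bounds mass, so it does not bound the support of high-precision filters such as those of [HIKP12]. Whether it holds for the support of exact filters with arbitrary complex taps remains open. Theorem 2 does not apply to algorithms that never evaluate the recovered signal in time domain.

## 2 Overview of our results and techniques

Logarithms are to base two unless written $\ln$. We write $n=2^m$, $L=\log k$ and $H_m=\sum_{j=1}^m1/j$, so that $\theta=\min\{m,md/L\}$. Both proofs use the fact that roots of unity of order $2^j$ become equal to $1$ in characteristic two.

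### 2.1 Isolating a prescribed frequency

Multiplying a filter by a character shifts its transform and preserves its mass, so we take $f=0$. A filter is $(0,S)$-isolating *with leakage $\delta$* if $\widehat G_0=1$ and $|\widehat G_\xi|\le\delta$ for all $\xi\in S\setminus\{0\}$.

**Theorem 3 (Lower bound).** *Let $n\le k\le N$. There is a random set $S\subseteq\mathbb Z_n^d$, with $0\in S$ and $|S|\le k$, such that the following holds whenever $b\ge1$ and*
$$1\le W<\frac{k^{\ln\theta-1}}{(8mb)^{H_m}}.\tag{2}$$

1. *Every fixed filter of mass at most $W$ is $(0,S)$-isolating with probability less than $e^{-b}$.*
2. *If $\delta<W^{-2}$, every fixed filter of fixed-point mass at most $W$ is $(0,S)$-isolating with leakage $\delta$ with probability less than $e^{-b}$.*

Since $m\le\log k$, the denominator in (2) is $k^{o(1)}$ for $b=\mathrm{polylog}(k)$. The lower bound of Theorem 1 follows by taking $b=1$ and averaging over the random filter. Its adaptive version follows by a union bound over a family of at most $e^b$ filters.

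Part 2 shows that the obstruction survives small leakage. By Hoeffding's inequality, an average over $O(\delta^{-2}\log k)$ random points has leakage $\delta$ with probability $1/2$. Below the threshold (2), no fixed-point filter improves on this relation between mass and leakage by more than a polynomial.

**Theorem 4 (Matching construction).** *Let $n\le k\le N$. There is a random convolution of two-tap filters, of fixed-point mass at most $k^{\ln\theta+3}$, that is $(0,S)$-isolating with probability at least $1/2$ for every $S\ni0$ of size at most $k$.*

**Why the harmonic sum appears.** The hard set contains about $k/m$ random frequencies of order dividing $2^j$, for each $j$. A natural way to remove the $j$-th group is a box of side $2^j$ in $\min\{d,L/j\}$ directions. Nesting these boxes gives mass about $2^{\Psi}$, where
$$\Psi=\sum_{j=1}^m\min\{d,L/j\}.$$
The difficulty is to show that no other shape lets the $m$ groups share samples much more efficiently.

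**A 2-adic uncertainty principle.** We view the filter as a polynomial and measure its size on 2-adic polydiscs around $(1,\dots,1)$. Roots of unity of order $2^j$ lie at a distance from $1$ that depends on $j$. A dimension count shows that vanishing at most of them forces the polynomial to shrink quickly over a corresponding range of radii. The ranges for different $j$ are disjoint, so the losses add. The value at the center is then divisible by a large power of two, which is impossible for a short nonzero sum of roots of unity.

The dimension count is a valued version of the footprint bound [GH00]. Expansion around $1$ is familiar from proofs of Chebotarëv's theorem [Tao05], and the conclusion resembles the divisibility theorems of Ax and McEliece [Ax64, McE72]. The norm argument for leakage follows an idea used by Lück [Lüc94].

### 2.2 Subtracting on a sample set of one's choice

Write $\mathrm e(x)=e^{2\pi ix}$. We define the *residual sampling problem* as follows.

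> **Input:** a set $S\subseteq\mathbb Z_n^d$ with $|S|\le k$, and a signal $\chi_t=\sum_fc_f\,\mathrm e(f\cdot t/n)$ given by at most $k$ terms, where the $c_f$ have $O(\log k)$ bits and $\sum_f|c_f|\le k$.
>
> **Output:** a set $T\subseteq\mathbb Z_n^d$ and numbers $\widetilde\chi_t$ for $t\in T$.

We make two requirements.

**(a)** With probability at least $9/10$, one has $|\widetilde\chi_t-\chi_t|\le1/4$ for all $t\in T$.

**(b)** For every nonzero signal $z$ with $\mathrm{supp}\,\widehat z\subseteq S$, the set $T$ meets $\mathrm{supp}\,z$ with probability at least $1/3$.

Here $\chi$ is the part of the signal recovered so far, and $z$ is the residual. The set $T$ may depend on the whole input. If a procedure decides with probability $2/3$ whether the residual is zero, then the points it reads on the zero residual satisfy (b).

**Theorem 5 (Reduction from MAX-CUT).** *Let $\beta\ge1$. Suppose that residual sampling can be solved in time $k^{\beta+o(1)}\mathrm{poly}(\log N)$ whenever $n\le d\le\log k$. Then MAX-CUT on $s$ vertices can be solved with bounded error in time $c^{s+o(s)}$, where $c>0$ satisfies $c(c+1)=2^{\beta+1}$.*

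For $\beta=1$ we get $c=(\sqrt{17}-1)/2<1.562$. Every $\beta\le1.038$ gives $c<2^{2/3}$.

**What a good choice of samples achieves.** A nonzero residual is nonzero on at least a $1/k$ fraction of points [DS89]. Take $R=\lceil\log 2k\rceil$ and uniform $t_0,\dots,t_R$. The points $t_0+\sum_{l\ge1}a_lt_l$, for $a\in\{0,1\}^R$, are pairwise independent, so they satisfy (b) by Chebyshev's inequality. For $n=2$, one Hadamard transform evaluates $\chi$ on them in nearly linear time. For general $n$, splitting $a$ into halves gives a matrix product, as in [NZ04], and time $k^{(\omega+1)/2+o(1)}\mathrm{poly}(\log N)$.

**Making the choice of samples irrelevant.** We use (b) only to force $T$ to meet the residue classes modulo $2$. The algorithm still controls all higher bits of its points. We therefore construct a sparse integer-valued signal whose *parity* depends only on $t\bmod2$. This parity can encode a sum of products of $r$ linear forms over a field of characteristic two, using about $2^r$ frequencies per product. Such sums suffice for MAX-CUT, by splitting the vertex set as in [Wil05] and applying a determinantal sieve in the style of [EKW24].

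**Organization.** Section 3 fixes notation. Section 4 proves the uncertainty principle, and Section 5 proves Theorems 3 and 4. Section 6 proves Theorem 5.

## 3 Preliminaries and notation

Let $[n]=\{0,\dots,n-1\}$, identified with $\mathbb Z_n$. The Fourier transform is $\widehat x_\xi=\sum_tx_t\,\mathrm e(-\xi\cdot t/n)$. We write $\mu_Q$ for the group of $Q$-th roots of unity. For $1\le j\le m$ let
$$A_j=\{\xi\in\mathbb Z_n^d:2^j\xi=0\},\qquad |A_j|=2^{jd}.$$

**Claim 1.** *If $n\le k\le N$, then $L\ln\theta\le\Psi\le L(1+\ln\theta)$.*

*Proof.* If $d\ge L$, then $\theta=m$ and $\Psi=LH_m$, which gives the claim. Otherwise $\theta=md/L\ge1$. The nonincreasing function $x\mapsto\min\{d,L/x\}$ then has integral $I=L(1+\ln\theta)$ over $[0,m]$, and $I-d\le\Psi\le I$. ∎

A *2-adic valuation* on a cyclotomic field $K$ is a map $v:K\to\mathbb Q\cup\{\infty\}$ that extends the usual 2-adic valuation of $\mathbb Q$ and satisfies
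$$v(xy)=v(x)+v(y),\qquad v(x+y)\ge\min\{v(x),v(y)\}.$$
We use the following standard facts. Such a valuation exists and is nonnegative on algebraic integers. The inequality is an equality when $v(x)\ne v(y)$. For every automorphism $\sigma$ of $K$, the map $v\circ\sigma$ is again a 2-adic valuation.

## 4 A 2-adic uncertainty principle

The following is our main technical lemma.

**Lemma 1 (Uncertainty principle).** *Let $g=\sum_{l=1}^W\zeta_l\mathbf 1_{t_l}$, where the $\zeta_l$ are roots of unity, and suppose that $\widehat g_0\ne0$. Let $\rho_j$ be the fraction of $\xi\in A_j$ with $\widehat g_\xi\ne0$. Then*
$$\log W\ \ge\ \Lambda:=\sum_{j=1}^m\frac{1-2^{-j}}{j}\,\log\frac1{\rho_j}.$$

Let $K$ be a cyclotomic field containing $\mu_n$ and all $\zeta_l$, and let $v$ be any 2-adic valuation on $K$. We expand polynomials in $z_1,\dots,z_d$ in the variables $y_i=z_i-1$.

### 4.1 Leading exponents and zeros

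For $\tau\ge0$, the *$\tau$-value* of a term $cy^\alpha$ is $v(c)+\tau|\alpha|$, where $|\alpha|=\sum_i\alpha_i$. For $R\in K[y]$, let $\nu_\tau(R)$ be the least $\tau$-value of a term of $R$. If $R\ne0$, its *leading exponent* at $\tau$ is the lexicographically first $\alpha$ that attains this minimum.

Fix $j$ and put $Q=2^j$. Call a polynomial *reduced* if all its exponents lie in $[Q]^d$. Let $\mathrm{red}_j(R)$ be the unique reduced polynomial that agrees with $R$ at all $z\in\mu_Q^d$. The map $\mathrm{red}_j$ is linear.

**Claim 2.** *Let $0\le\tau<2/Q$. If $\gamma\notin[Q]^d$, then $\nu_\tau(\mathrm{red}_j(y^\gamma))>\tau|\gamma|$. Consequently $\nu_\tau(\mathrm{red}_j(R))\ge\nu_\tau(R)$ for every $R$.*

*Proof.* The reduction is obtained by repeatedly applying the relation $(1+y_i)^Q=1$ in the form
$$y_i^Q\ \longrightarrow\ -\sum_{a=1}^{Q-1}\binom Qa y_i^a .$$
Each application lowers degrees, so the process terminates. It changes the $\tau$-value of a term by $v\binom Qa-\tau(Q-a)$, and $v\binom Qa=j-v(a)$.

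If $a=Q/2$, then $v\binom Qa=1$ and $\tau(Q-a)<1$. Otherwise $v\binom Qa\ge2$ and $\tau(Q-a)<2$. So every application strictly increases the value. ∎

**Claim 3.** *Nonzero polynomials with distinct leading exponents at $\tau$ are linearly independent.*

*Proof.* Nonzero scalars do not change leading exponents, so it suffices to show that a sum of such polynomials is nonzero. Let $\lambda$ be the least $\nu_\tau$ of a summand. Among the summands that attain $\lambda$, take the one whose leading exponent $\gamma$ comes first. Its $y^\gamma$ term has value $\lambda$. The $y^\gamma$ term of every other summand has larger value, so this term cannot cancel. ∎

**Lemma 2 (Many zeros force a large leading exponent).** *Let $0<\tau<2/Q$, and let $R\ne0$ be reduced, with leading exponent $\alpha$ at $\tau$. If $R$ is nonzero on a fraction $\rho$ of $\mu_Q^d$, then*
$$|\alpha|\ge\frac{Q-1}{j}\log\frac1\rho .$$

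*Proof.* For each nonnegative integer vector $\eta$ with $\alpha+\eta\in[Q]^d$, put $R_\eta=\mathrm{red}_j(y^\eta R)$. Reduction leaves unchanged the terms of $y^\eta R$ with exponent in $[Q]^d$. By Claim 2, the remaining terms contribute only terms of value greater than $\nu_\tau(R)+\tau|\eta|$. Since the lexicographic order is translation invariant, $R_\eta$ has leading exponent $\alpha+\eta$.

By Claim 3, these $\prod_i(Q-\alpha_i)$ polynomials are linearly independent. They vanish at every zero of $R$ in $\mu_Q^d$. The reduced polynomials with this property form a space of dimension $\rho Q^d$. Hence
$$\rho\ \ge\ \prod_{i=1}^d\Big(1-\frac{\alpha_i}Q\Big)\ \ge\ Q^{-|\alpha|/(Q-1)}.$$
The second inequality holds because $\log(1-a/Q)$ is concave in $a$, and equals $-aj/(Q-1)$ at $a=0$ and $a=Q-1$. Taking logarithms proves the lemma. ∎

### 4.2 Putting it together

**Proof of Lemma 1:** Let $P(z)=\sum_l\zeta_lz^{t_l}$, with $t_l\in[n]^d$. The values of $\widehat g$ on $A_j$ are the values of $P$ on $\mu_{2^j}^d$. Put $P_j=\mathrm{red}_j(P)$. Then $P_m=P$, and $P_j=\mathrm{red}_j(P_{j+1})$ for $j<m$. In the variables $y$, every $P_j$ has constant term $\widehat g_0\ne0$.

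The function $\tau\mapsto\nu_\tau(P_j)$ is a minimum of finitely many affine functions. At all but finitely many $\tau$ its slope is $|\alpha|$, where $\alpha$ is the leading exponent at $\tau$. Integrating Lemma 2 over $2^{-j}<\tau<2^{1-j}$ gives
$$\nu_{2^{1-j}}(P_j)\ \ge\ \nu_{2^{-j}}(P_j)+\frac{1-2^{-j}}j\log\frac1{\rho_j}.\tag{3}$$
Claim 2 links consecutive levels:
$$\nu_{2^{-j}}(P_j)\ \ge\ \nu_{2^{-j}}(P_{j+1})\qquad(j<m).\tag{4}$$
Finally, $\nu_{2^{-m}}(P_m)\ge0$, because the coefficients of $P$ are algebraic integers. Applying (3) and (4) alternately for $j=1,\dots,m$, we obtain
$$v(\widehat g_0)\ \ge\ \nu_1(P_1)\ \ge\ \Lambda .$$

The valuation $v$ was arbitrary, so $v(\sigma(\widehat g_0))\ge\Lambda$ for each of the $D=[K:\mathbb Q]$ automorphisms $\sigma$ of $K$. The norm $\prod_\sigma\sigma(\widehat g_0)$ is therefore a nonzero integer of 2-adic valuation at least $D\Lambda$. Each factor is a sum of $W$ roots of unity, so the norm has absolute value at most $W^D$. Thus $2^{D\Lambda}\le W^D$. ∎

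## 5 Tight bounds on the mass of isolating filters

### 5.1 The lower bound

**Proof of Theorem 3:** Since $k\ge2^m\ge2m$, the number $k'=\lfloor(k-1)/m\rfloor$ is at least $k/(2m)$. Let $S$ consist of $0$ together with $k'$ independent uniform samples from each of $A_1,\dots,A_m$.

We treat both parts together, with $\delta=0$ in part 1. Suppose that $G$ succeeds with probability at least $e^{-b}$. Write $G=c\cdot g$ as in (1). Since $\widehat G_0=1$, we have $\widehat g_0\ne0$ and $|c|\ge1/W$. Define $\rho_j$ as in Lemma 1, and let $p_j$ be the fraction of $\xi\in A_j$ with $|\widehat G_\xi|>\delta$.

For $G$ to succeed, each sample from $A_j$ must equal $0$ or satisfy $|\widehat G_\xi|\le\delta$. Therefore $e^{-b}\le(1-p_j+2^{-jd})^{k'}$, which gives
$$p_j\le2^{-jd}+\frac{2mb}k.\tag{5}$$

We next show that $\rho_j\le2p_j$. In part 1 we have $\rho_j=p_j$. In part 2, let $\Gamma$ be the Galois group of $\mathbb Q(i,\mu_n)$ over $\mathbb Q(i)$. Each $\sigma\in\Gamma$ raises the elements of $\mu_n$ to some odd power $a_\sigma$. It fixes the taps of $g$, so $\sigma(\widehat g_\xi)=\widehat g_{a_\sigma\xi}$.

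If $\widehat g_\xi\ne0$, then $\prod_{\sigma\in\Gamma}\widehat g_{a_\sigma\xi}$ is a nonzero Gaussian integer and has modulus at least $1$. All its factors have modulus at most $W$, so at least half have modulus at least $1/W$. For those $\sigma$ we get $|\widehat G_{a_\sigma\xi}|\ge W^{-2}>\delta$. Multiplication by $a_\sigma$ permutes $A_j$, so averaging over $\xi$ and $\sigma$ gives $p_j\ge\rho_j/2$.

Together with (5), this yields $\rho_j\le4\max\{2^{-jd},2mb/k\}$, and hence
$$\log\frac1{\rho_j}\ \ge\ \min\{jd,L\}-\log(8mb).$$
By Lemma 1 and Claim 1,
$$\log W\ \ge\ \Psi-L\sum_{j\ge1}\frac{2^{-j}}j-H_m\log(8mb)\ \ge\ L(\ln\theta-1)-H_m\log(8mb).$$
This contradicts (2). ∎

An adaptive aliasing filter with $2^w$ taps is a convolution of $w$ two-tap filters. The next corollary covers all such convolutions. Their directions and complex coefficients are arbitrary, and may be chosen with full knowledge of $S$.

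**Corollary 1.** *Let $n\le k\le N$ and $d\le\mathrm{polylog}(k)$. There is a set $S\ni0$ of size at most $k$ such that every $(0,S)$-isolating convolution of $w$ two-tap filters has $2^w\ge k^{\ln\theta-1-o(1)}$.*

*Proof.* A factor whose transform has no zero can be deleted, after which we rescale the filter. Every other factor is, up to a shift and a scalar, of the form $\mathbf 1_0+\zeta\mathbf 1_t$ with $\zeta\in\mu_n$. Shifts affect neither the zeros of the transform nor its value at $0$. So only $nN$ factors need to be considered.

Let $w_0=\lfloor L\ln\theta\rfloor$. The claim is immediate for $w>w_0$. There are at most $(nN+1)^{w_0}$ normalized convolutions of at most $w_0$ such factors. Apply Theorem 3 with $b=1+w_0\ln(nN+1)\le\mathrm{polylog}(k)$. By a union bound, there is an $S$ for which none of these filters is isolating unless its mass is at least $k^{\ln\theta-1}/(8mb)^{H_m}$. A convolution of $w$ such factors has mass at most $2^w$. ∎

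### 5.2 The matching construction

**Proof of Theorem 4:** Let $B$ be a uniformly random invertible $d\times d$ matrix over $\mathbb Z_n$. Put $r_j=\min\{d,\lceil(L+1)/j\rceil\}$, so that $r_1\ge\dots\ge r_m$. Define
$$\widehat G_\xi=\prod_{j=1}^m\ \prod_{l=1}^{r_j}\frac{1+\mathrm e\big(2^{j-1}(B\xi)_l/n\big)}2 .$$
Then $\widehat G_0=1$, and $G$ is a convolution of $w=\sum_jr_j$ filters with two equal taps. Its fixed-point mass is at most $2^w$. By Claim 1 and $m\le L$, we have $w\le\Psi+2m\le L(\ln\theta+3)$.

Let $\xi\ne0$ have order $2^j$. For $l\le r_j$, the number $z=\mathrm e((B\xi)_l/n)$ lies in $\mu_{2^j}$. Since $r_1,\dots,r_j\ge l$, the product contains the factor
$$(1+z)(1+z^2)\cdots(1+z^{2^{j-1}})=1+z+\dots+z^{2^j-1},$$
which vanishes unless $z=1$. So $\widehat G_\xi\ne0$ requires the first $r_j$ coordinates of $B\xi$ to vanish.

This is impossible if $r_j=d$. Otherwise, we use that $B\xi$ is uniform among the $2^{jd}(1-2^{-d})$ elements of order $2^j$. The probability is
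$$\frac{2^{j(d-r_j)}\,(1-2^{-(d-r_j)})}{2^{jd}\,(1-2^{-d})}\le2^{-jr_j}\le\frac1{2k}.$$
A union bound over $S\setminus\{0\}$ completes the proof. ∎

## 6 Residual sampling at arbitrary sample sets

Throughout this section $\mathbb F$ is a field with $2^\kappa$ elements, with a fixed basis $\varepsilon_1,\dots,\varepsilon_\kappa$ over $\mathbb F_2$.

### 6.1 Sparse signals with prescribed parity

**Lemma 3 (Lifting).** *Let $n>r\ge1$, with $n$ a power of two. There is a function $\Phi:\mathbb Z_n^\kappa\to\mathbb F$ with the following property. For any linear forms $\ell_1,\dots,\ell_r$ over $\mathbb F$ in $d$ variables, there are explicit $\kappa\times d$ integer matrices $M_J$, for $J\subseteq\{1,\dots,r\}$, such that*
$$\prod_{j=1}^r\ell_j(t\bmod2)=\sum_J\Phi(M_Jt)\qquad\text{for all }t\in\mathbb Z_n^d.$$

*Proof.* Work in the ring $\mathbb F[X]/(X^{r+1})$. There $(1+\varepsilon X)^n=1+\varepsilon^nX^n=1$ for every $\varepsilon\in\mathbb F$. Hence
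$$E(u)=\prod_{a=1}^\kappa(1+\varepsilon_aX)^{u_a}$$
is well defined for $u\in\mathbb Z_n^\kappa$, and satisfies $E(u+u')=E(u)E(u')$. Let $\Phi(u)$ be the coefficient of $X^r$ in $E(u)$.

Let $M_j$ be the $0/1$ matrix whose columns express the coefficients of $\ell_j$ in the basis, and put $M_J=\sum_{j\in J}M_j$. Then $E(M_jt)\equiv1+\ell_j(t\bmod2)\,X\pmod{X^2}$. Since the characteristic is two,
$$\sum_JE(M_Jt)=\prod_{j=1}^r\big(1+E(M_jt)\big)=X^r\prod_{j=1}^r\ell_j(t\bmod2).$$
Comparing coefficients of $X^r$ proves the lemma. ∎

**Lemma 4 (Evaluating sums of products).** *Let $1\le r<n\le d\le s$, with $n$ a power of two, and let $\kappa=O(\log s)$ and $k=2^dn^\kappa$. Let $h$ be given as a sum of at most $2^{d-r}$ products of $r$ linear forms over $\mathbb F$ in $d$ variables. Then all values of $h$ on $\{0,1\}^d$ can be computed, with error probability at most $2^{-3s}$, using $O(\kappa s)$ calls to residual sampling with sparsity $k$ and $2^{d+o(s)}$ further time besides reading their outputs.*

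*Proof.* By Lemma 3, $h(t\bmod2)=\sum_M\Phi(Mt)$, where $M$ runs over a list of at most $2^d$ matrices. We compute each of the $\kappa$ coordinates of $h$ separately. Let $\varphi:\mathbb Z_n^\kappa\to\{0,1\}$ be the corresponding coordinate of $\Phi$, regarded as an integer, and put
$$\chi_t=\sum_M\varphi(Mt).$$
This signal is integer valued, and its parity is the desired coordinate of $h(t\bmod2)$.

Expand $\varphi(u)=\sum_{\xi\in\mathbb Z_n^\kappa}a_\xi\,\mathrm e(\xi\cdot u/n)$, where $|a_\xi|\le1$. This takes time $2^{O(\log^2s)}$. It expresses $\chi$ as a sum of at most $k$ terms $a_\xi\,\mathrm e((M^{T}\xi)\cdot t/n)$. Replace each coefficient by an $O(\log k)$-bit number of modulus at most $1$ within distance $1/(8k)$ of it, and merge equal frequencies. Every value of $\chi$ changes by at most $1/8$.

Call residual sampling on this signal with $S=\{0,n/2\}^d$. For each $u\in\{0,1\}^d$, the indicator of $\{t:t\equiv u\bmod2\}$ has Fourier support $S$. By (b), the output contains a point $t\equiv u\pmod2$ with probability at least $1/3$. When it does, take one such point, round $\widetilde\chi_t$ to the nearest integer, and record the parity as a vote for $u$.

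The vote is correct whenever the event in (a) occurs. So each call casts a correct vote for $u$ with probability at least $1/3-1/10$, and a wrong vote with probability at most $1/10$. By Hoeffding's inequality and a union bound, the majorities from $O(s)$ independent calls per coordinate are all correct with probability at least $1-2^{-3s}$. ∎

### 6.2 Putting it together

**Proof of Theorem 5:** Put $\alpha=1/(1+c)$, which is less than $0.4$ because $\beta\ge1$. Set
$$d=\lceil s/(2-\alpha)\rceil,\qquad r=2d-s=\alpha d+O(1).$$
Let $n$ be the least power of two greater than $r$. Choose $\kappa=O(\log s)$ with $|\mathbb F|>s^2+1$, and let $k=2^dn^\kappa=2^{d+o(s)}$. For large $s$ we have $n\le2r\le d\le\log k$, so the assumed algorithm applies.

**Splitting the graph.** Divide the vertices into a left part $\{1,\dots,d\}$ and a right part of size $s-d=d-r$. Choose a uniformly random assignment of the left vertices to the two sides of the cut. For a set $I$ of left vertices and an assignment $y\in\{0,1\}^{d-r}$ of the right part, let $\mathrm{cut}(I,y)$ be the size of the cut obtained by flipping the vertices of $I$. Then
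$$\mathrm{cut}(I,y)=U(I)+V(y)+\sum_{i\in I}\Delta_i(y).$$
Here $U(I)$ counts the cut edges inside the left part. The term $V(y)$ counts all other cut edges when nothing is flipped. The term $\Delta_i(y)$ is the change in the number of cut edges between $i$ and the right part when $i$ is flipped.

Choose independent uniform $w_y\in\mathbb F$. For $|I|=r$ define the polynomial
$$C_I(\lambda)=\sum_yw_y\,\lambda^{\mathrm{cut}(I,y)-U(I)},$$
which has degree less than $s^2$. We always have $U(I)+\deg C_I\le\max_y\mathrm{cut}(I,y)$. For each fixed $I$, equality holds with probability $1-1/|\mathbb F|$.

**Computing all the $C_I$.** Fix distinct $x_1,\dots,x_d\in\mathbb F$. For $\lambda\in\mathbb F\setminus\{0\}$ let
$$h_\lambda(u)=\sum_yw_y\lambda^{V(y)}\prod_{j=1}^r\Big(\sum_{i=1}^dx_i^{\,j-1}\lambda^{\Delta_i(y)}u_i\Big).$$
Absorbing the scalars into the first linear form puts $h_\lambda$ in the form required by Lemma 4. We thus obtain its values on $\{0,1\}^d$. With $d2^d$ further additions we obtain, for every $I$, the sum of $h_\lambda(u)$ over all $u$ supported in $I$.

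Let $|I|=r$, and expand each product over maps $\pi:\{1,\dots,r\}\to\{1,\dots,d\}$. In this sum, $\pi$ is counted $2^{r-|\mathrm{im}\,\pi|}$ times if its image lies in $I$, and is not counted otherwise. In characteristic two only the bijections onto $I$ remain, and a permanent equals a determinant. Hence
$$\sum_{u:\ \mathrm{supp}\,u\subseteq I}h_\lambda(u)=\det\big(x_i^{\,j-1}\big)_{j\le r,\ i\in I}\cdot C_I(\lambda).$$
The Vandermonde determinant is nonzero, so we learn $C_I(\lambda)$. Doing this for every $\lambda\ne0$ and interpolating gives all the polynomials $C_I$. One such trial takes time $2^{\beta d+o(s)}$.

**Correctness and runtime.** Run $10\lceil2^d/\binom dr\rceil$ independent trials, and output the largest value of $U(I)+\deg C_I$ found. With probability $1-o(1)$, all uses of Lemma 4 are correct. In that case the output does not exceed the maximum cut.

Fix a maximum cut. In each trial, the random left assignment differs from it in exactly $r$ vertices with probability $\binom dr/2^d$. Given this, the corresponding $C_I$ attains the maximum with probability at least $1/2$. So the output is correct with probability at least $1-e^{-5}-o(1)$.

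Let $\mathsf h$ denote binary entropy. The total time is $2^{(1+\beta-\mathsf h(\alpha))d+o(s)}$. Our choices give
$$\mathsf h(\alpha)=\log(1+c)-(1-\alpha)\log c,\qquad 1+\beta=\log c+\log(1+c).$$
Thus $1+\beta-\mathsf h(\alpha)=(2-\alpha)\log c$. Since $(2-\alpha)d=s+O(1)$, the time is $c^{s+o(s)}$. ∎
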